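# The price of memory in learning linear dynamical systems: hyperbolic entropy and a sharp burn-in threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee showed that a partially observed linear system of order $d$ can be learned from $T$ steps with squared $\mathcal H_2$ error $\widetilde O(d(d_u+d_y)/T)$, where the hidden factors are logarithmic in the memory length $L$. We determine how far this guarantee can be improved. For every compact region $\Omega$ of allowed poles, the minimax error at unit noise level is, up to absolute constants,
$$\frac dT\Big(d_u+d_y+\log\big(1+N(\Omega)/d\big)\Big),$$
where $N(\Omega)$ is the covering number of $\Omega$ in the hyperbolic metric. At fixed order, memory therefore costs $\log L$ per pole in general, $\log\log L$ for real poles, and nothing when it comes from fast sampling. We also locate the burn-in time. With $L=\frac{1+\rho}{1-\rho}$ for spectral radius $\rho$, the error is exponentially large in $d$ below $(1-\varepsilon)\,2dd_uL$ steps, while a suitable input attains the rate above from $(1+\varepsilon)\,2dd_uL$ steps on. The proofs use Carleson's corona and interpolation theorems, and need no assumptions on gain, conditioning or pole separation.

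## 1 Introduction

We study the statistical limits of learning an unknown linear time-invariant system
$$x(t)=Ax(t-1)+Bu(t),\qquad y(t)=Cx(t)+\eta(t),\qquad 0\le t<T,\tag{1}$$
started at $x(-1)=0$. The inputs $u(t)\in\mathbb R^{d_u}$ and outputs $y(t)\in\mathbb R^{d_y}$ are observed. The hidden state has dimension at most $d$, and the noise $\eta(t)\sim N(0,\sigma^2I)$ is iid. The target is the impulse response $F^*(t)=CA^tB$.

When the poles (the eigenvalues of $A$) approach the unit circle, the response lasts a long time, and the error of ordinary regression grows polynomially with its duration. Lee [Lee20] removed this growth by applying SVD to Hankel matrices at several scales. With gaussian inputs and a regression window of length $L'$, that algorithm has squared error
$$O\Big(\frac{\sigma^2d\,(d_u+d_y+\log L')\log L'}{T}\Big)\tag{2}$$
plus truncation terms.

The accompanying lower bound is of order $\sigma^2d\max\{d_u,d_y\}/T$. It uses static systems, so it says nothing about memory. Lee also argues informally that a burn-in time on the order of the memory is needed to avoid errors exponential in $d$.

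**Question:** What does memory really cost, both in the error and in the trajectory length needed to attain it?

For the error, the answer is not a function of the memory length. What matters is the number of hyperbolic discs of fixed radius needed to cover the possible poles. We prove matching lower and upper bounds in terms of this number, with constants that do not depend on the region. For the trajectory length, the memory is the right quantity, and there is a sharp threshold.

The main difficulty is that poles can cluster. A response of norm one may then be a sum of huge modes that nearly cancel, so rounding the poles to a grid gives no useful bound. We use the corona theorem to show that all poles can be moved a constant hyperbolic distance at once, at the cost of a constant factor in the order. This replaces the memory by $O(d)$, and a degree computation removes the remaining logarithms. For the lower bound, we show that every region contains a nearly orthogonal family of modes whose size is proportional to its covering number.

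### 1.1 Notation

**Norms.** For a sequence of scalars, vectors or matrices, $\|F\|^2=\sum_t\|F(t)\|_{\mathsf F}^2$ is the squared $\mathcal H_2$ norm. We write $\hat F(z)=\sum_tF(t)z^t$ and $\|u\|_{\mathcal H_\infty}=\max_{|z|=1}\|\hat u(z)\|$. A sequence *has frequencies in* $E\subseteq[-\pi,\pi]$ if $\hat F(e^{i\theta})=0$ for $\theta\notin E$. The noiseless output $UF$ is the restriction of $F*u$ to $[0,T)$. Let $p=d_u+d_y$.

**Hyperbolic geometry.** On the open unit disc $\mathbb D$, let $b_\lambda(z)=\frac{z-\lambda}{1-\bar\lambda z}$, and let $[z,\lambda]=|b_\lambda(z)|$ be the pseudohyperbolic distance. A *cell* is a set $\{z:[z,\mu]\le\frac12\}$ with center $\mu\in\mathbb D$. Let $N(\Omega)$ be the least number of cells that cover $\Omega$.

**Model spaces.** For $\Phi=\prod_{i=1}^nb_{\lambda_i}$, let
$$\mathcal K_\Phi=\mathcal H_2\ominus\Phi\mathcal H_2=\Big\{\frac{P(z)}{\prod_i(1-\bar\lambda_iz)}:\deg P<n\Big\},$$
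and let $\Pi_\Phi$ be the orthogonal projection onto it. If $A$ is real and its eigenvalues, with multiplicity, are among the $\lambda_i$, then every entry of $C(I-zA)^{-1}B$ lies in $\mathcal K_\Phi$.

**Constants.** The letters $c,K$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise.

## 2 Main results

**Problem 2.1.** Let $d\ge2$, and let $\Omega\subset\mathbb D$ be nonempty, compact and closed under conjugation. Let $\mathcal F_d=\mathcal F_d(\Omega)$ be the set of responses $(CA^tB)_{t\ge0}$ of real systems of order at most $d$ with all poles in $\Omega$. For an input sequence $u$, find the minimax risk
$$R(u)=\inf_{\tilde F}\ \sup_{F^*\in\mathcal F_d}\mathbb E_\eta\|\tilde F-F^*\|^2 ,$$
where $\tilde F$ ranges over all estimators.

As in [Lee20, Theorem C.1], the risk is conditional on the input. The loss covers the entire infinite response. Set
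$$\rho=\max_{\lambda\in\Omega}|\lambda|,\qquad L=\frac{1+\rho}{1-\rho},\qquad T_*=2dd_uL,\qquad \Gamma=d\Big(p+\log\Big(1+\frac{N(\Omega)}d\Big)\Big).$$

**Theorem 2.2 (Minimax rate).** *Let $u(t)\sim N(0,I_{d_u})$ be iid, let $0<\delta\le\frac12$, and let $T\ge KT_*\log(T_*/\delta)$. With probability at least $1-\delta$,*
$$c\,\frac{\sigma^2\Gamma}T\le R(u)\le K\,\frac{\sigma^2\Gamma}T .$$
*The upper bound is attained by least squares over $\mathcal F_d$.*

Thus parameter counting gives the correct rate exactly when $N(\Omega)\le de^{O(p)}$. The table lists some examples, up to constants.

| Poles | $N(\Omega)$ | $\Gamma$ |
|---|---|---|
| Anywhere in $\lvert z\rvert\le\rho$ | $L$ | $dp+d\log(1+L/d)$ |
| Real, in $[-\rho,\rho]$ | $\log 2L$ | $dp+d\log\big(1+\frac{\log 2L}d\big)$ |
| In $\lvert z\rvert\le\rho$, damping ratio at least $\zeta\ge1/L$ | $\zeta^{-1}\log(2\zeta L)$ | $dp+d\log\big(1+\frac{\log(2\zeta L)}{\zeta d}\big)$ |
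| In $e^{\Delta\Omega_c}$, for any sampling step $\Delta>0$ | $O_{\Omega_c}(1)$ | $O_{\Omega_c}(dp)$ |

In the third row the nonzero poles are $e^{-s}$ with $\operatorname{Re}s\ge\zeta|s|$. The first three rows follow by counting the dyadic boxes in the proof of Lemma 4.3. In the last row $\Omega_c$ is a fixed compact subset of the open left half-plane, and the bound follows from the Schwarz–Pick lemma applied to $s\mapsto e^{\Delta s}$.

In particular, the multiplicative logarithm in (2) is statistically unnecessary, while an additive one is unavoidable. For fine discretization of a continuous system, a motivating example in [Lee20], both disappear.

**Remark 1.** Model (1) is that of [Lee20] without process noise or feedthrough, and with outputs shifted by one step. A feedthrough matrix $D$ of rank at most $d$ changes only the constants in Theorem 2.2, because $(D,CB,CAB,\dots)\in\mathcal F_{3d}(\Omega\cup\{0\})$. Unlike Lee's algorithm, our estimator uses $\Omega$, and we do not claim that it runs in polynomial time.

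Our second result shows that $T_*$ is the burn-in time, including the constant.

**Theorem 2.3 (Burn-in threshold).** *For each $\varepsilon\in(0,1)$ there are $c_\varepsilon,d_\varepsilon>0$ such that the following hold for $d\ge d_\varepsilon$.*

1. *Suppose $\rho$ is a limit point of $\Omega\cap\mathbb R$, as for a disc or an interval. If $T\le(1-\varepsilon)T_*$, then every nonzero input satisfies*
$$R(u)\ge\frac{\sigma^2e^{c_\varepsilon d}}{\|u\|_{\mathcal H_\infty}^2}.$$
2. *If $T\ge(1+\varepsilon)T_*$, then an explicit input with $\|u\|^2=Td_u$ satisfies $c\sigma^2\Gamma/T\le R(u)\le K\sigma^2\Gamma/T$.*

The energy $Td_u$ is the mean energy of the gaussian input. Since $\|u\|^2_{\mathcal H_\infty}\le T\|u\|^2$, part 1 gives $R(u)\ge c\sigma^2e^{c_\varepsilon d}/T_*^3$ for every input of comparable energy. This is exponentially large once $d$ exceeds a multiple of $\log(2Ld_u)$ depending on $\varepsilon$. In that regime, the condition on $T$ in Theorem 2.2 is optimal up to its logarithm.

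**Remark 2.** Part 1 is proved with two systems that have diagonal state matrices. They depend on $u$, and their gain is large, as it must be for the zero estimator to fail.

## 3 Related work

### 3.1 Rates for low-order systems

Non-asymptotic guarantees for regression and Hankel-regularized regression appear in [OO19, SOF20, DM22]. They depend polynomially on the window length. The closest result to ours is (2).

A related scalar problem is to denoise $n$ terms of a sequence obeying an unknown recurrence of order $d$. Ostrovskii [Ost24] gives a tractable estimator with total squared error $O(\sigma^2d\log(en)\log^2(ed)\log(en/d))$ at constant confidence. A lower bound of order $\sigma^2d\log(en/d)$ comes from sparse sums of orthogonal sinusoids [TBR15, Ost24]. We use the same sparse packing idea. The new step in our lower bound is finding enough nearly orthogonal modes in an arbitrary region.

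### 3.2 Prior knowledge of the poles

Spectral filtering [HSZ17] approximates responses with real poles by a fixed subspace of polylogarithmic dimension. For a general region, Li, Lu, Mo and Chen [LLMC25] show that the hyperbolic Chebyshev constant governs the asymptotic bias of the best fixed rational basis. These results concern linear approximation and assume bounded residues. We know of no earlier characterization of the minimax risk in terms of the pole region.

### 3.3 Analytic tools

Bounding resolvents on model spaces by the corona theorem goes back to Fuhrmann [Fuh68]. Demmel [Dem88] used volume bounds for complex varieties in numerical analysis. General covering bounds for real varieties [ZK23] carry a logarithm of the ambient dimension, which we avoid by working over $\mathbb C$.

The scale $n\frac{1+\rho}{1-\rho}$ is known as the index beyond which the Taylor coefficients of $b_\rho^n$ decay exponentially [SZ20]. Lemma A.1 is a Bernstein–Walsh inequality, and Lemma B.1 is a form of the time–bandwidth principle [Sle78]. We prove both with the uniformity we need.

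## 4 Proof of main theorem

We compute the metric entropy of the unit ball of $\mathcal F_d$ and then convert it into risk bounds. The classical results (C1)–(C7) are stated in Appendix C. The key lemma says that little is lost by moving every pole within its cell, however many poles there are.

**Lemma 4.1 (Moving the poles).** *There is an absolute integer $m\ge1$ with the following property. Let $\Phi=\prod_{i=1}^nb_{\lambda_i}$ and $\Theta=\prod_{i=1}^nb_{\mu_i}$, where $[\lambda_i,\mu_i]\le\frac12$ for all $i$. Then*
$$\|\Pi_{\Theta^m}f\|\ge\tfrac12\|f\|\qquad\text{for all }f\in\mathcal K_\Phi .$$

*Proof.* Fix $z\in\mathbb D$ and let $s_i=[z,\lambda_i]$. The pseudohyperbolic triangle inequality gives
$$[z,\mu_i]\le\frac{s_i+1/2}{1+s_i/2}=1-\frac{1-s_i}{2+s_i}.$$
If some $s_i\le\frac12$, then $|\Theta(z)|\le\frac45$. Otherwise $\log(1/s_i)\le2(1-s_i)$ for every $i$, so $[z,\mu_i]\le e^{-(1-s_i)/3}\le s_i^{1/6}$ and $|\Theta(z)|\le|\Phi(z)|^{1/6}$. In both cases $|\Phi(z)|\le\frac14$ implies $|\Theta(z)|\le\frac45$. Hence, whenever $0.9\le|w|\le1$,
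$$|\Phi|+|\bar w-\Theta|\ge0.1\quad\text{on }\mathbb D .$$
By the corona theorem (C1), $g\Phi+h(\bar w-\Theta)=1$ for some analytic $g,h$ bounded by $K$.

Let $\mathsf M_h$ denote multiplication by $h$ on $\mathcal H_2$. The adjoints of such operators commute, and $\mathcal K_\Phi=\ker\mathsf M_\Phi^*$. So $\mathsf M_\Theta^*$ restricts to a contraction $S$ on $\mathcal K_\Phi$. Taking adjoints in the corona identity gives
$$\mathsf M_h^*(w-S)f=f\qquad(f\in\mathcal K_\Phi).$$
Thus the spectrum of $S$ lies in $|w|<0.9$, and $\|(w-S)^{-1}\|\le K$ on $|w|=0.9$. Cauchy's formula yields $\|S^m\|\le K(0.9)^{m+1}\le\frac12$ for an absolute $m$.

Finally, $\mathsf M_{\Theta^m}$ is an isometry with range $\mathcal K_{\Theta^m}^\perp$, so $\|f-\Pi_{\Theta^m}f\|=\|S^mf\|\le\frac12\|f\|$. ∎

After this projection, the responses lie on an algebraic variety. We next bound its packing numbers.

**Lemma 4.2.** *Let $M\ge2n$, and let $X\subseteq(\mathbb C^{d_y\times d_u})^M$ be the closure of the set of tuples*
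$$\Big(\sum_{i=1}^n\lambda_i^jv_iw_i^\top\Big)_{0\le j<M},\qquad\lambda_i\in\mathbb C,\ v_i\in\mathbb C^{d_y},\ w_i\in\mathbb C^{d_u}.$$
*For any Hermitian inner product, an $r$-separated set of points of $X$ of norm at most one has size at most*
$$3^{np}(eM/n)^n(1+2/r)^{2np}.$$

*Proof.* Fixing the first coordinate of each $w_i$ to be 1 does not change the closure. So $X$ is the closure of the image of a polynomial map $\psi$ on $\mathbb C^{np}$, and is an irreducible variety.

Let $O$ be the Zariski open set of parameters with distinct $\lambda_i$ and nonzero $v_i$. The vectors $(\lambda^j)_{j<M}$ are linearly independent for any $2n$ distinct values of $\lambda$. Hence each point of $\psi(O)$ has exactly $n!$ preimages, which differ by reordering. In particular, $\dim X=np$.

The set $\psi(O)$ contains a dense Zariski open subset of $X$. A generic affine subspace of codimension $np$ therefore meets $X$ in $\deg X$ points, all in $\psi(O)$. Pulling back its equations gives $np$ polynomial equations with exactly $n!\deg X$ solutions. Each has degree at most $M$, 1 and 1 in the variable groups $\lambda$, $v$ and $w$, respectively. By (C3), $n!\deg X\le3^{np}M^n$, so
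$$\deg X\le3^{np}(eM/n)^n .$$

Dimension and degree are unchanged by linear changes of coordinates, so (C4) applies to the given inner product. The open balls of radius $r/2$ about the separated points are disjoint and lie in the ball of radius $1+r/2$ about $0\in X$. Comparing the volumes of their intersections with $X$ bounds their number by $(1+2/r)^{2np}\deg X$. ∎

For the lower bound we use the unit-norm modes $e_\lambda(t)=\sqrt{1-|\lambda|^2}\,\lambda^t$. Pairwise separation of the poles does not make a large family of modes well conditioned. However, we can always keep a constant fraction that is.

**Lemma 4.3.** *There is $\Lambda\subseteq\Omega$ with $|\Lambda|\ge cN(\Omega)$ such that*
$$c\|a\|\le\Big\|\sum_{\lambda\in\Lambda}a_\lambda e_\lambda\Big\|\le K\|a\|\qquad\text{for all }a\in\mathbb C^\Lambda .$$

*Proof.* Give the unit circle length 1. To each half-open dyadic arc $I$ associate the box
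$$W_I=\{re^{i\theta}:e^{i\theta}\in I,\ |I|/2<1-r\le|I|\}.$$
These boxes partition $\mathbb D$. Each box is covered by $O(1)$ cells, and each cell meets $O(1)$ boxes. So the finite family $\mathcal I=\{I:W_I\cap\Omega\neq\emptyset\}$ has size comparable to $N(\Omega)$.

Make $\mathcal I$ a forest: the children of $I$ are the maximal members of $\mathcal I$ strictly inside $I$. A finite forest has more leaves than nodes with two or more children. Hence the family $\mathcal I'$ of nodes with at most one child contains at least half of $\mathcal I$.

For $I\in\mathcal I'$, let $E_I$ be $I$ with its child, if any, removed. These sets are disjoint and $|E_I|\ge|I|/2$. Therefore, for every dyadic arc $J$,
$$\sum_{I\in\mathcal I',\,I\subseteq J}|I|\le2|J|.\tag{3}$$

Pick a point of $\Omega\cap W_I$ for each $I\in\mathcal I'$. Since a cell meets $O(1)$ boxes, we can greedily keep a constant fraction $\Lambda$ of these points at pairwise distance more than $\frac12$. Any arc $J$ is covered by two dyadic arcs with lengths between $|J|$ and $2|J|$. So (3) gives the remaining hypothesis of the interpolation theorem (C2), which proves the claim. ∎

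**Proposition 4.4 (Entropy).** *Write $N=N(\Omega)$.*

1. *For $0<r\le1$, every $r$-separated subset of the unit ball of $\mathcal F_n$ has log-cardinality at most $n\log(1+N/n)+Knp\log(2/r)$.*
2. *The unit ball of $\mathcal F_d$ contains a $c$-separated set of size at least $e^{c\Gamma}$.*

*Proof.* (1) Cover $\Omega$ by $N$ cells. For each $F\in\mathcal F_n$, list its poles, pad the list to length $n$ with points of $\Omega$, and assign each pole to a cell containing it. This gives a multiset of centers $\mu_1,\dots,\mu_n$. There are at most
$$\binom{N+n-1}n\le\big(e(1+N/n)\big)^n$$
such multisets. Fix one, and put $\Theta=\prod_ib_{\mu_i}$, $M=2mn$, and $\Pi=\Pi_{\Theta^{2m}}$, acting entrywise.

Suppose $F$ and $F'$ are both assigned this multiset. The entries of $\hat F-\hat F'$ lie in a model space whose $2n$ zeros are matched, within distance $\frac12$, to those of $\Theta^2$. Lemma 4.1 gives
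$$\|\Pi\hat F-\Pi\hat F'\|\ge\tfrac12\|F-F'\|.\tag{4}$$

Let $q(z)=\prod_i(1-\bar\mu_iz)^{2m}$. The functions $z^j/q$, $0\le j<M$, form a basis of $\mathcal K_{\Theta^{2m}}$, so inner products with them are linear coordinates on that space. By the reproducing property,
$$\Big\langle\frac1{1-\lambda z},\frac{z^j}q\Big\rangle=\frac{\lambda^j}{\overline{q(\bar\lambda)}}.$$
If $A$ is diagonalizable, then $F(t)=\sum_i\lambda_i^tv_iw_i^\top$. Absorbing the denominators into the $v_i$ shows that the coordinates of $\Pi\hat F$ lie in the variety $X$ of Lemma 4.2. By continuity, the same holds for every stable $A$.

Now apply Lemma 4.2 with the $\mathcal H_2$ inner product. By (4) and $\|\Pi\hat F\|\le\|F\|$, each multiset accounts for at most $3^{np}(2em)^n(1+4/r)^{2np}$ separated points. Summing over multisets proves part 1.

(2) Let $k=\lfloor d/2\rfloor$ and $\lambda\in\Omega$. Take $A$ to be the companion matrix of $((z-\lambda)(z-\bar\lambda))^k$. Let the first column of $B$ be a cyclic vector and the others be zero. Varying $C$ gives a linear subspace of $\mathcal F_d$ of dimension $2kd_y$. The transposed construction gives one of dimension $2kd_u$. A volume argument then provides $e^{cdp}$ points in the unit ball that are $\frac12$-separated. This suffices if $N\le Kd$.

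Otherwise, take $\Lambda$ from Lemma 4.3. By (C5) there are $J\ge\exp(cd\log(1+N/d))$ subsets $S\subset\Lambda$ of size $k$ whose pairwise symmetric differences have size at least $k/2$. The complex sequences
$$f_S=\frac1{K\sqrt k}\sum_{\lambda\in S}e_\lambda$$
have norm at most one and are $c_1$-separated, for an absolute $c_1>0$.

The real and imaginary parts of each $f_S$, placed in a single matrix entry, lie in the unit ball of $\mathcal F_d$. Indeed, each mode needs one real $2\times2$ block with eigenvalues $\lambda,\bar\lambda$. Let $\mathcal M$ be a maximal $c_1/4$-separated subset of all these real and imaginary parts. Sending $f_S$ to the points of $\mathcal M$ nearest to $\operatorname{Re}f_S$ and $\operatorname{Im}f_S$ is injective, so $|\mathcal M|\ge\sqrt J$. The larger of our two packings proves part 2. ∎

Note that $\mathcal F_n$ is closed under scaling and that $\mathcal F_n-\mathcal F_n\subseteq\mathcal F_{2n}$. Call an input *exciting* if
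$$\|UG\|\le3\sqrt T\|G\|\ \text{ on }\mathcal F_{4d},\qquad\|UG\|\ge\tfrac12\sqrt T\|G\|\ \text{ on }\mathcal F_{2d}.\tag{5}$$
The following lemma is proved in Appendix A.

**Lemma 4.5.** *Under the hypotheses of Theorem 2.2, the gaussian input is exciting with probability at least $1-\delta$. Under those of Theorem 2.3(2), there is an explicit exciting input of energy $Td_u$.*

*Proof of Theorems 2.2 and 2.3(2).* By Lemma 4.5, it suffices to prove both bounds for an exciting input.

For the lower bound, take the packing of Proposition 4.4(2), of size $J\ge2$. Scale it by $a$, where $a^2=c\sigma^2(\log J)/T$. By (5), the KL divergence between the output laws of any two members is
$$\frac{\|U(F-F')\|^2}{2\sigma^2}\le\frac{18Ta^2}{\sigma^2}\le\frac{\log J}{16}.$$
Then (C6) gives $R(u)\ge ca^2\ge c\sigma^2\Gamma/T$.

For the upper bound, let $\tilde F\in\mathcal F_d$ minimize $\|y-UF\|^2$ to within $\sigma^2$. It can be chosen measurably from a countable dense subset. Put $E=\tilde F-F^*\in\mathcal F_{2d}$ and
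$$Z=\sup\{\langle\eta,UG\rangle:G\in\mathcal F_{2d},\ \|G\|\le1\}.$$
Comparing the residuals of $\tilde F$ and $F^*$ gives
$$\tfrac T4\|E\|^2\le\|UE\|^2\le2Z\|E\|+\sigma^2,$$
so $\|E\|^2\le64Z^2/T^2+8\sigma^2/T$.

By (5), the increments of the process defining $Z$ have standard deviation at most $3\sigma\sqrt T\|G-G'\|$. Proposition 4.4(1) and (C7) give $\mathbb EZ\le K\sigma\sqrt{T\Gamma}$ and $\operatorname{Var}Z\le9\sigma^2T$. Hence $\mathbb E\|E\|^2\le K\sigma^2\Gamma/T$. ∎

## 5 Open problems

**Efficient algorithms.** Can the rate $\sigma^2\Gamma/T$ be attained in polynomial time for a general region? Real poles are a natural first case.

**Random and feedback inputs.** Theorem 2.3 lets the worst system depend on the input. With several inputs, how does the threshold change when the system is fixed first and the input may use randomness or feedback?

## A Exciting inputs

We first show that a response of order $n$ has little energy after time $nL$.

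**Lemma A.1.** *For $G\in\mathcal F_n$, $t\ge0$ and $0<x<1$,*
$$\|G\,1_{[t,\infty)}\|\le\Big(\frac{1+x}{1-x}\Big)^ne^{-2xt/L}\,\|G\|.$$

*Proof.* Let $g$ be an entry of $G$. Then $\hat g\in\mathcal K_\Phi$, where $\Phi$ has $n$ zeros $\lambda_i\in\Omega$. Put $r=\frac{L+x}{L-x}$, so that $r\ge e^{2x/L}$ and $\rho r<1$.

The function $\hat g/\Phi=P/\prod_i(z-\lambda_i)$ is analytic on $|z|\ge1$, including at infinity. Its quadratic mean on $|z|=r$ is therefore at most its quadratic mean on $|z|=1$, which is $\|g\|$. On $|z|=r$ we also have
$$|b_{\lambda_i}(z)|\le\frac{r-\rho}{1-\rho r}=\frac{1+x}{1-x}.$$
Thus $\sum_jr^{2j}|g(j)|^2\le(\frac{1+x}{1-x})^{2n}\|g\|^2$. Keep the terms with $j\ge t$ and sum over entries. ∎

*Proof of Lemma 4.5.* For a block length $M$, write $G_j=G\,1_{[jM,(j+1)M)}$. Suppose that $\alpha\|H\|\le\|UH\|/\sqrt T\le\beta\|H\|$ for every $H$ supported on $[0,M)$. Delaying $H$ only delays and truncates the output, so the upper bound applies to every $G_j$. Hence
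$$\alpha\|G\|-(\alpha+\beta)\sum_{j\ge1}\|G_j\|\ \le\ \frac{\|UG\|}{\sqrt T}\ \le\ \beta\sum_{j\ge0}\|G_j\|.\tag{6}$$

*Gaussian input.* Take $M=\lceil8dL\rceil$. By (C8), with probability at least $1-\delta$ we may use $\alpha^2=\frac12$ and $\beta^2=\frac32$. For $G\in\mathcal F_{4d}$, Lemma A.1 with $x=\frac12$ gives
$$\sum_{j\ge1}\|G_j\|\le\sum_{j\ge1}81^de^{-8dj}\|G\|\le\tfrac1{30}\|G\|.$$
Now (6) implies (5).

*Explicit input.* Take $M=\lfloor T/d_u\rfloor$, so $M\ge(1+\varepsilon/2)2dL$ once $d\ge1/\varepsilon$. For $1\le i\le d_u$, apply one impulse of height $\sqrt T$ to channel $i$ at time $(i-1)M$. If $H$ is supported on $[0,M)$, the output lists the columns of $\sqrt TH$ one after another. So $\alpha=\beta=1$.

Choose $x=x(\varepsilon)>0$ with $\log\frac{1+x}{1-x}\le2x(1+\varepsilon/4)$. For $G\in\mathcal F_n$ and $n\le2dj$, Lemma A.1 gives
$$\|G_j\|\le e^{-x\varepsilon dj}\|G\|.$$
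This covers all $j\ge1$ when $n=2d$, and all $j\ge2$ when $n=4d$. For $d\ge d_\varepsilon$ these bounds sum to at most $\|G\|/4$, and again (6) implies (5). ∎

## B Lower bound on the burn-in time

We prove Theorem 2.3(1) by counting dimensions in a narrow frequency band. Below the threshold, the responses concentrated in that band have more degrees of freedom than the output they produce by time $T$.

**Lemma B.1.** *For each $\gamma\in(0,1)$ there are $c_\gamma,s_\gamma>0$ with the following property. Let $0<\theta_0\le\pi$ and $s\ge\max\{s_\gamma,T\theta_0/\pi\}$. There is a subspace $W\subseteq\mathbb R^T$ of dimension at most $(1+\gamma)s$ such that*
$$\operatorname{dist}(v|_{[0,T)},W)\le e^{-c_\gamma s}\|v\|$$
*for every real $v\in\ell^2(\mathbb Z)$ with frequencies in $[-\theta_0,\theta_0]$.*

*Proof.* Set
$$\alpha=\gamma/4,\qquad \ell=\pi s/\theta_0\ge T,\qquad a=\alpha\ell/4,\qquad\beta=\alpha\theta_0,$$
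and let $k=\lfloor a\beta/e\rfloor=\lfloor\alpha^2\pi s/(4e)\rfloor$. We take $s_\gamma$ large enough that $k\ge1$.

Let $w$ be the convolution of $1_{[-a,\ell+a]}$ with $k$ copies of the uniform density on $[-a/k,a/k]$. It is continuous, equals 1 on $[0,\ell]$, and is supported on an interval of length $Q=(1+\alpha)\ell$. Its Fourier transform at $\xi$ has modulus at most $h(|\xi|)$, where
$$h(\xi)=\frac2\xi\Big(\frac\beta{e\xi}\Big)^k .$$

Write $v(t)=\int_{-\theta_0}^{\theta_0}\nu(\theta)e^{i\theta t}d\theta$, which extends $v$ to real $t$. By Cauchy–Schwarz, $\|\nu\|_1\le\sqrt{\theta_0/\pi}\,\|v\|$.

Expand $wv$ in a Fourier series on the support of $w$. Its coefficient at a frequency $\xi\in\frac{2\pi}Q\mathbb Z$ with $|\xi|>\theta_0+\beta$ has modulus at most $\|\nu\|_1h(|\xi|-\theta_0)/Q$. These moduli sum to at most
$$\|\nu\|_1\Big(\frac{2h(\beta)}Q+\frac1\pi\int_\beta^\infty h\Big)=\|\nu\|_1e^{-k}\Big(\frac4{Q\beta}+\frac2{\pi k}\Big)\le2e^{-k}\|\nu\|_1 .$$

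Let $W$ consist of the real trigonometric polynomials in the remaining frequencies, sampled at $0,\dots,T-1$. Then $\dim W\le(1+\alpha)^2s+1$. The distance from $v|_{[0,T)}$ to $W$ is at most $2\sqrt Te^{-k}\|\nu\|_1\le2\sqrt s\,e^{-k}\|v\|$. Both claims follow for large $s_\gamma$. ∎

*Proof of Theorem 2.3(1).* Here $c$ may depend on $\varepsilon$. Let $n=2d$. Choose first $\phi_0\in(0,\pi/2)$ and then $\gamma>0$, depending only on $\varepsilon$, so that
$$(1+\gamma)(1-\varepsilon)\,2\tan(\phi_0/2)<\phi_0-\gamma\pi.\tag{7}$$

*Step 1: polynomials concentrated on an arc.* Apply Lemma B.1 with length $n$, bandwidth $\pi-\phi_0$ and $s=n(1-\phi_0/\pi)$, and multiply all sequences by $(-1)^t$. This gives $W_1\subseteq\mathbb R^n$ that approximates real sequences with frequencies in $\phi_0\le|\phi|\le\pi$, with relative error $e^{-cn}$. Its orthogonal complement $V$ satisfies
$$\dim V\ge n(\phi_0-\gamma\pi)/\pi .$$
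Take $q\in V$, extended by zero, and let $v$ be its component at frequencies $|\phi|>\phi_0$. Then $\|v\|^2=\langle q,v\rangle\le e^{-cn}\|q\|\|v\|$, so $\|v\|\le e^{-cn}\|q\|$.

*Step 2: moving the poles to $\rho$.* For $q\in V$, define the real sequence $g$ by
$$\hat g(z)=\frac{\sqrt{1-\rho^2}}{1-\rho z}\,\hat q(b_\rho(z))=\frac{P(z)}{(1-\rho z)^n},\qquad\deg P<n.\tag{8}$$
The substitution $e^{i\phi}=b_\rho(e^{i\theta})$ satisfies $\tan(\phi/2)=L\tan(\theta/2)$ and $|\hat g|^2d\theta=|\hat q|^2d\phi$. So $q\mapsto g$ is an isometry. Moreover, the component of $g$ at frequencies $|\theta|>\theta_0$ has norm at most $e^{-cn}\|g\|$, where
$$\theta_0=2\arctan\frac{\tan(\phi_0/2)}L\le\frac{2\tan(\phi_0/2)}L .$$
Let $\mathcal G$ be the space of responses whose first row has entries of the form (8) and whose other rows vanish. Then $\dim\mathcal G=d_u\dim V$. We regard the outputs of these responses as scalar sequences.

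*Step 3: an almost invisible response.* Since $T\le(1-\varepsilon)nd_uL$, we have
$$\frac{T\theta_0}\pi\le s:=(1-\varepsilon)\,nd_u\,\frac{2\tan(\phi_0/2)}\pi .$$
Let $W_2\subseteq\mathbb R^T$ be given by Lemma B.1 for this $s$. By (7), $\dim W_2<\dim\mathcal G$. So some nonzero $G\in\mathcal G$ has $UG\perp W_2$.

Split $G*u$ at frequency $\theta_0$. The high-frequency part has norm at most $e^{-cn}\|u\|_{\mathcal H_\infty}\|G\|$. The low-frequency part has norm at most $\|u\|_{\mathcal H_\infty}\|G\|$, and Lemma B.1 applies to it. Therefore
$$\|UG\|=\operatorname{dist}(UG,W_2)\le2e^{-cn}\|u\|_{\mathcal H_\infty}\|G\| .$$

*Step 4: two systems of order $d$.* Replace the common denominator $(1-\rho z)^n$ of $\hat G$ by $\prod_{i=1}^n(1-\lambda_iz)$, where the $\lambda_i\in\Omega$ are distinct positive numbers close to $\rho$. By continuity, we may choose them so that the resulting $G'\ne0$ satisfies
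$$\|UG'\|\le3e^{-cn}\|u\|_{\mathcal H_\infty}\|G'\| .$$
Rescale $G'$ so that the right side equals $\sigma/4$.

By partial fractions, $G'(t)=\sum_{i=1}^{2d}\lambda_i^tR_i$. Each $R_i$ has at most one nonzero row, and so has rank at most one. Splitting the sum in half gives $G'=F_1-F_0$ with $F_0,F_1\in\mathcal F_d$. The KL divergence between their output laws is at most $\frac1{32}<\frac{\log2}{16}$. By (C6),
$$R(u)\ge c\|G'\|^2\ge\frac{c\,\sigma^2e^{cn}}{\|u\|^2_{\mathcal H_\infty}} .$$
For $d\ge d_\varepsilon$, the leading constant can be absorbed into the exponent. ∎

## C Classical results

**(C1) Corona theorem** [Gar07, Ch. VIII]. Let $f_1,f_2$ be analytic on $\mathbb D$ and bounded by 2, with $|f_1|+|f_2|\ge0.1$. Then $g_1f_1+g_2f_2=1$ for some analytic $g_1,g_2$ bounded by an absolute constant.

**(C2) Interpolation theorem** (Carleson; Shapiro–Shields) [Gar07, Ch. VII; SS61]. Let $\Lambda\subset\mathbb D$ have pairwise pseudohyperbolic distances at least $\frac12$. Suppose that for every arc $J$, the sum of $1-r$ over the points $re^{i\theta}\in\Lambda$ with $e^{i\theta}\in J$ and $1-r\le|J|$ is at most $8|J|$. Then $c\|a\|\le\|\sum_\lambda a_\lambda e_\lambda\|\le K\|a\|$ for all $a$.

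**(C3) Multihomogeneous Bézout bound** [MS87]. Consider $k=k_1+k_2+k_3$ polynomial equations in three groups of $k_1,k_2,k_3$ complex variables, each of degree at most $D_i$ in group $i$. They have at most $\frac{k!}{k_1!k_2!k_3!}\prod_iD_i^{k_i}\le3^k\prod_iD_i^{k_i}$ isolated solutions.

**(C4) Volumes of complex varieties** (Lelong; Stoll) [Chi89]. Let $X$ be an irreducible complex affine variety of dimension $k$, and let $\omega$ be the volume of the unit ball of $\mathbb C^k$. For $x\in X$ and $r>0$,
$$\omega r^{2k}\le\operatorname{vol}_{2k}\big(X\cap B(x,r)\big)\le(\deg X)\,\omega r^{2k}.$$

**(C5) Sparse codes** [Mas07, Lemma 4.10]. A set of size $n\ge4k$ has at least $e^{ck\log(n/k)}$ subsets of size $k$ whose pairwise symmetric differences have size at least $k/2$.

**(C6) Le Cam and Fano bounds** [Tsy09, Theorems 2.2 and 2.5]. If $J\ge2$ parameters are $r$-separated and their laws have pairwise KL divergence at most $\frac1{16}\log J$, then every estimator has worst-case mean squared error at least $cr^2$.

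**(C7) Gaussian suprema** [Mas07, Ch. 3]. Let $Z$ be the supremum of a separable centered gaussian process, and let $\mathcal N(r)$ be the covering numbers of its canonical metric. Then $\mathbb EZ\le K\int_0^\infty\sqrt{\log\mathcal N(r)}\,dr$, and $\operatorname{Var}Z$ is at most the largest variance of the process.

**(C8) Input covariance** [Lee20, Theorem A.2 and proof of Lemma A.1]. Let the input be iid standard gaussian, and let $T\ge KMd_u\log(Md_u/\delta)$. With probability at least $1-\delta$, every $H$ supported on $[0,M)$ satisfies $\frac T2\|H\|^2\le\|UH\|^2\le\frac{3T}2\|H\|^2$.
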